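# A priori routing in a warehouse: Three is the best worst-case ratio of a fixed route for up to five blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Warehouse replenishment can be planned by fixing one sequence of all item slots, called an a priori route, and skipping the slots that a cycle does not need. Çelik, Archetti and Süral base their heuristic for the storage replenishment routing problem on this idea. We ask how much a fixed sequence can lose, and which sequence loses least.

In every parallel-aisle warehouse with at most five blocks, a *midpoint route* is within a factor 3 of the optimal tour on every set of slots. No route has a better guarantee: in a single block with sufficiently many long aisles, every route loses a factor $3-\varepsilon$ on some set. When the time limit does not bind, 3 is also the best guarantee for the heuristic with any route chosen from the layout and the set of demanded slots. With a load capacity, this remains true even if all tours are re-optimized afterwards. For at most three blocks, raising a time limit $L$ to $2L+2h$, where $h$ is the depth of the warehouse, keeps the midpoint route feasible. The factor 2 cannot be reduced, even for routes chosen with full knowledge of demand. In contrast, the optimal, S-shape and largest gap routes can each lose a factor arbitrarily close to $n/2$ in a single block with an even number $n$ of long aisles.

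**Keywords:** Routing, warehouse management, storage replenishment, a priori routes, universal traveling salesman problem, worst-case analysis

## 1. Introduction

The forward storage area of a warehouse is refilled in cycles, and the slots to be visited change from one cycle to the next. Deciding when to refill each slot is difficult because the cost of a visit depends on the other slots in the same tour. The decision becomes easier if all slots are put in one sequence in advance and every tour follows that sequence.

Çelik et al. (2022) take this approach to the *storage replenishment routing problem* (SRRP). Their heuristic computes an a priori route through all demanded slots and then finds the best schedule whose tours follow it. An optional *a posteriori* step replaces each tour by an optimal one. They try three routes: an optimal tour, the S-shape tour and the largest gap tour. On the random instances they solve exactly, the average gaps after the a posteriori step are 1.22%, 3.74% and 1.05%, respectively. Thus the shortest tour through all slots need not be the most useful sequence.

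These results leave open whether any choice of route comes with a guarantee, and what the best guarantee is. We answer both questions for warehouses with up to five blocks. None of the three routes above has a constant guarantee. A route that splits the aisles at their midpoints guarantees a factor 3, and no route guarantees less.

The main difficulty is the lower bound. A route may cut the aisles into any number of parts and interleave these parts in any way. Many such routes avoid the bad case of the midpoint route, and the proof has to show that they pay for this elsewhere.

Section 2 reviews related work and lists our contributions. Section 3 defines the problem and the heuristic. Section 4 analyzes the midpoint route, and Section 5 proves the lower bounds. Section 6 closes with open questions.

## 2. Literature Review

Our question lies between warehouse routing and the theory of fixed visiting sequences. We discuss the two in turn.

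### 2.1. Storage Replenishment and Picker Routing

The heuristic of Çelik et al. (2022) adapts the a priori tour heuristic of Solyalı & Süral (2011) for inventory routing. Çelik et al. prove hardness results for the SRRP and evaluate the heuristic computationally. They give no worst-case bound.

For a given set of slots in a single block, an optimal tour can be found in polynomial time (Ratliff & Rosenthal, 1983). Hall (1993) studies the S-shape, midpoint and largest gap rules, and Roodbergen & de Koster (2001) give routing rules for several blocks. Our midpoint route is Hall's midpoint rule written as a fixed sequence and extended to several blocks. Analyses of these rules mostly concern random pick lists (Dijkstra & Roodbergen, 2017; Engels et al., 2024). Lorenz et al. (2024) give worst-case bounds for a different problem, in which orders arrive online.

### 2.2. A Priori and Universal Tours

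A priori tours go back to Jaillet (1988). They admit constant guarantees in expectation when customers appear independently (Shmoys & Talwar, 2008). The sets visited by a replenishment schedule need not resemble independent samples. The closer model is therefore the *universal* traveling salesman problem, in which one order must be good for every subset (Platzman & Bartholdi, 1989).

Trees have an order that gives an optimal closed tour on every subset (Schalekamp & Shmoys, 2008). For planar graphs on $p$ vertices, Hajiaghayi et al. (2006) obtain the ratio $O(\log^2 p)$. They also show that no constant ratio is possible in the plane, and Kravaris (2024) strengthens this lower bound.

Erschler & Mitrofanov (2021) study the version with paths instead of tours. They find the exact ratio of the circle and obtain graph-dependent constants for hyperbolic graphs of bounded degree. Their *star orders* keep the half-edges at a vertex together, which is also the principle of the midpoint route. We know of no earlier determination of the best ratio for warehouse graphs.

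Our lower bound begins by using Ramsey's theorem to make an order regular on part of a product set. This is a standard technique; see Fishburn & Graham (1993) for results of the same kind.

### 2.3. Our Contributions

We make four contributions.

1. We show that the best worst-case ratio of a fixed route is exactly 3 for each number of blocks from one to five (Theorems 1 and 2).
2. We show that, without a binding time limit, 3 is also the best guarantee of the SRRP heuristic among routes that depend only on the layout and the set of demanded slots. The a posteriori step does not lower it (Theorem 3 and Corollary 2).
3. We show that, for at most three blocks, a fixed route requires the time limit to be doubled, up to an additive term of twice the warehouse depth (Corollary 1 and Theorem 4).
4. We show that the three routes used by Çelik et al. (2022) can lose a factor linear in the number of aisles, even after the a posteriori step (Theorem 5).

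## 3. Problem Definition

We first describe the warehouse and the SRRP, and then the heuristic.

### 3.1. The Warehouse and the SRRP

A warehouse with $b$ blocks consists of vertical aisles and of horizontal cross aisles at heights $0=h_0<h_1<\dots<h_b=h$. A *subaisle* is the part of an aisle between two consecutive cross aisles. Slots are points inside subaisles. The spacing of aisles, cross aisles and slots is arbitrary, and travel time equals shortest-path distance.

The depot lies on the front cross aisle, at height 0. We assume that it lies at the end of an aisle. This loses no generality, since adding an empty aisle changes no distance among the slots and the depot. For a set $S$ of slots, $c^*(S)$ denotes the length of a shortest tour from the depot through $S$.

An SRRP instance has cycles $1,\dots,T$. Each slot has a capacity, an initial stock, a demand in each cycle, and a given supply arriving in reserve storage. In cycle $t$, a set $S_t$ of slots is visited before picking starts, and every visited slot is topped off to its capacity.

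A schedule $(S_1,\dots,S_T)$ is *admissible* if all demand is met, reserve stocks stay nonnegative, and the load delivered in each cycle is at most $Q$. The optimal value $Z^*$ is the minimum of $\sum_t c^*(S_t)$ over admissible schedules with $c^*(S_t)\le L$ for all $t$, where $L$ is the time limit.

We omit the service time at a slot. A fixed service time preserves our upper bounds, since it adds the same amount to both tours being compared. It also preserves our lower bounds, which use a bounded number of slots per tour while the aisle length grows.

### 3.2. The A Priori Routing Heuristic

A *route* $\sigma$ is a linear order of the slots. Let $c_\sigma(S)$ be the length of the tour that leaves the depot, visits $S$ in the order $\sigma$ along shortest paths, and returns. By the triangle inequality, both $c^*$ and $c_\sigma$ are nondecreasing under inclusion.

The *a priori model* is the SRRP with $c_\sigma$ in place of $c^*$. Its optimal value is $Z_\sigma$. The a posteriori step takes an optimal schedule of this model and returns
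$$Z_\sigma^+=\sum_t c^*(S_t)\le Z_\sigma .$$
Our bounds hold however ties between optimal schedules are broken.

A rule for choosing the route is *demand-oblivious* if it depends only on the layout and on the set of slots that have positive demand at some time. All three rules of Çelik et al. (2022) are of this kind.

## 4. The Midpoint Route

Assign each slot to its nearest cross aisle, breaking ties towards the front. The slots assigned to cross aisle $i$ form *row* $i$. The midpoint route $\mu$ visits the slots as follows.

1. It visits, from left to right, the slots of row 0 that are not to the left of the depot.
2. It visits rows $1,\dots,b$ in turn, odd rows from right to left and even rows from left to right.
3. It visits the remaining slots of row 0 from left to right.

Slots in the same row and aisle are taken from front to back. The route depends only on the layout.

**Theorem 1.** *In a warehouse with $b$ blocks, let $\kappa=\lceil (b+1)/2\rceil$. Every set $S$ of slots satisfies*
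$$c_\mu(S)\le \max\{3,\kappa\}\,c^*(S)\qquad\text{and}\qquad c_\mu(S)\le \max\{2,\kappa\}\,c^*(S)+2h .$$

*Proof.* Let $P$ be an optimal tour through $S$, viewed as a closed walk in the warehouse. Let $X$ and $Y$ be its horizontal and vertical lengths. Let $x^-$ and $x^+$ be the positions of the leftmost and rightmost aisles that contain the depot or a slot of $S$. Let $p$ be the highest cross aisle reached by $P$. Then
$$X\ge 2(x^+-x^-),\qquad Y\ge 2h_p,$$
and $S$ meets no row beyond row $p+1$.

We build a walk that serves $S$ in the order $\mu$. It first moves from the depot to $x^+$. For $i=1,\dots,b$, it moves vertically to cross aisle $\min\{i,p\}$ and sweeps between $x^-$ and $x^+$ in the direction of row $i$. If $b$ is even, it then returns to $x^-$. Finally, it descends to the front and moves to the depot. The horizontal length of these moves is $2\kappa(x^+-x^-)\le\kappa X$, and their vertical length is $2h_p$.

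While sweeping a row, the walk serves the slots of that row by return trips into the adjacent subaisles. At each aisle, the downward trip precedes the upward trip. Row $p+1$, if it exists, is served by upward trips from cross aisle $p$. Each subaisle $A$ receives at most two return trips.

We claim that each such trip is no longer than the length $Y_A$ of $P$ inside $A$. If $A$ lies below cross aisle $p$, the trip reaches a slot of $S$ from the nearer end of $A$. The tour $P$ must reach that slot from an end of $A$ and leave through an end, so the claim holds. If $A$ lies just above cross aisle $p$, then both the trip and $P$ enter and leave through its lower end, and the claim holds again.

The return trips therefore have total length at most $2Y$, and
$$c_\mu(S)\le \kappa X+2Y+2h_p .$$
The two inequalities follow from $2h_p\le Y$ and $h_p\le h$, respectively. □

Admissibility does not depend on the route. Applying Theorem 1 to each cycle of an optimal schedule thus gives a guarantee for the heuristic.

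**Corollary 1.** *Consider an SRRP instance that is feasible with time limit $L$ and has optimal value $Z^*$.*

*(a) If $b\le5$, the a priori model with route $\mu$ and time limit $3L$ is feasible, and $Z_\mu^+\le Z_\mu\le 3Z^*$.*

*(b) If $b\le3$, the same holds with time limit $2L+2h$, and in addition $Z_\mu\le 2Z^*+2hT$.*

## 5. Lower Bounds

Our lower bounds use the regular single-block warehouse $W(n,m)$. It has $n$ aisles at a fixed spacing $w>0$ and one slot at each height $1,\dots,m$ of every aisle. Its depth is $h=m+1$, and its depot is at the front of aisle 1.

We first pass to an idealized warehouse, in which horizontal travel is free. We then treat single tours, the a posteriori step, the time limit, and the three earlier routes.

### 5.1. An Idealized Warehouse

The idealized warehouse $I(N,K)$ consists of $N$ aisles of length $K$ joining two *terminals*. The terminal $F$ has height 0 and is the depot. The terminal $B$ has height $K$.

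The points to be ordered are the pairs $(j,y)$ with $j\in\{1,\dots,N\}$ and $y\in\{0,\dots,K\}$. Point $(j,y)$ is at distance $y$ from $F$ and $K-y$ from $B$. Points of heights $y$ and $y'$ are at distance $|y-y'|$ if they lie in the same aisle, and at distance
$$\min\{y+y',\,2K-y-y'\}$$
otherwise. In particular, every distance is at least the difference in height. We use the notation $c^*$ and $c_\sigma$ here as well.

The following lemma transfers bounds to real warehouses.

**Lemma 1.** *Fix $N$, $K$ and $w$. There is a constant $C$ such that, for $n>N$ and $m>K$, the points of $I(N,K)$ can be identified with distinct slots of $W(n,m)$ outside aisle 1 with the following property. The length in $W(n,m)$ of any tour through a set of these points differs by at most $C$ from $h/K$ times its length in $I(N,K)$.*

*Proof.* Identify $(j,y)$ with the slot of height $1+\lfloor y(m-1)/K\rfloor$ in aisle $j+1$. This height is within 2 of $yh/K$. Each distance therefore differs from its scaled idealized value by at most $Nw+4$. A tour has at most $N(K+1)+1$ legs, so we can take $C=(N(K+1)+1)(Nw+4)$. □

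We next show that every route is regular on some set of aisles. Suppose that $\{0,\dots,K\}$ is partitioned into consecutive intervals $[y_i,z_i]$ for $i=1,\dots,r$. Thus $y_1=0$, $y_{i+1}=z_i+1$ and $z_r=K$.

A *piece* is a set $\{(j,y_i),(j,z_i)\}$, which is a single point if $y_i=z_i$. For a set $J$ of aisles, *band* $i$ is the union of the pieces of interval $i$ over $j\in J$. A route is *banded on $J$* if there is such a partition for which its restriction to the union of the bands has three properties:

- The bands are visited one after another, in some order.
- The pieces of a band are visited one after another, in increasing or in decreasing order of their aisles.
- Within a band, either every piece is visited from $y_i$ to $z_i$, or every piece is visited from $z_i$ to $y_i$.

**Lemma 2.** *For all integers $K\ge1$, $k\ge2$ and $\nu\ge1$, there is an $N$ such that any $\nu$ routes of $I(N,K)$ are all banded on a common set of $k$ aisles. The partition may depend on the route.*

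*Proof.* Color each pair of aisles $j<j'$ by the orders that the $\nu$ routes induce on its $2(K+1)$ points, recording $j$ as the first aisle and $j'$ as the second. The number of colors does not depend on $N$. Ramsey's theorem (Ramsey, 1930) states that, for large $N$, there are $k+2$ aisles all of whose pairs have the same color. Relabel them $0,\dots,k+1$, and let $J=\{1,\dots,k\}$.

Fix one of the routes and write $\prec$ for it. All aisles of $J$ have the same internal order. For $j<j'$, the comparison of $(j,y)$ with $(j',y')$ depends only on $y$ and $y'$.

Call a pair of heights $y,y'$ *ascending* if $(j,y)\prec(j',y')$ and $(j,y')\prec(j',y)$ for all $j<j'$. Call it *descending* if both relations are reversed. Write $y\sim y'$ in either case. This relation is reflexive and symmetric.

If the pair $y,y'$ is ascending, then $(0,y)\prec(1,y')\prec(2,y)$, so the pair $y,y$ is ascending. The same holds for $y'$, and the descending case is symmetric. Hence, if $y\sim y'$ and $y'\sim y''$, the two pairs have the same direction. If they are ascending, then
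$$(0,y)\prec(1,y')\prec(2,y'')\quad\text{and}\quad(0,y'')\prec(1,y')\prec(2,y),$$
so $y\sim y''$. The descending case is again symmetric. Thus $\sim$ is an equivalence relation, and the points of one class are visited aisle by aisle, in increasing or decreasing order.

Now suppose that $y\not\sim y'$. After possibly exchanging the two heights, we have $(j,y)\prec(j',y')$ for all $j\ne j'$. For $j\in J$, the point $(j,y)$ lies between $(j-1,y)$ and $(j+1,y)$ in the order, so it also precedes $(j,y')$. On $J$, therefore, all points of height $y$ precede all points of height $y'$. Two equivalent heights are interleaved on $J$, so they lie on the same side of any height outside their class. It follows that, on $J$, the classes are visited one after another.

Finally, set $y_1=0$. Let $z_i$ be the largest height equivalent to $y_i$, and set $y_{i+1}=z_i+1$ as long as $z_i<K$. The two endpoints of each interval are equivalent. Different intervals use different classes, because these classes have different maxima. All three properties follow. □

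For band $i$ of a banded route, we define the *length* $\ell_i$, the *depth* $\delta_i$, and the cost $e_i$ of the cheaper return trip through one of its pieces:
$$\ell_i=z_i-y_i,\qquad \delta_i=\min\{y_i,K-z_i\},\qquad e_i=2(\ell_i+\delta_i)=2\min\{z_i,K-y_i\}.$$
With $\Delta=\sum_i\delta_i$, we have
$$\sum_{i=1}^r e_i=2(K+1-r)+2\Delta. \tag{1}$$

### 5.2. Every Route Loses a Factor of Three

An optimal tour can serve two full aisles at cost $2K$, by going up one and down the other. A banded route pays about $4K+4\Delta$ to serve their pieces by return trips. It also pays $2K$ to reach $B$ and come back, unless it can serve pieces along the way.

We will add points that prevent this saving. They cost the optimal tour at most $2\Delta$, and they force the route to pay about $6K+6\Delta$ in total. The ratio is then close to 3 for every value of $\Delta$.

**Lemma 3.** *For every $K\ge1$ there is an $N$ such that every route $\sigma$ of $I(N,K)$ admits a set $S$ and a number $V\ge2K$ with*
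$$c^*(S)\le V\qquad\text{and}\qquad c_\sigma(S)\ge\bigl(3-8/\sqrt K\bigr)V .$$

*Proof.* By Lemma 2, we may assume that $\sigma$ is banded on $2K+6$ aisles. Label them from left to right by $-(K+3),\dots,-1,1,\dots,K+3$.

If $r=1$, let $S$ consist of three pieces. The route alternates between heights 0 and $K$, so $c_\sigma(S)\ge6K$, whereas $c^*(S)\le2K$. We take $V=2K$. From now on, assume that $r\ge2$.

Call band $i$ a *front band* if $y_i\le K-z_i$, and a *back band* otherwise. Band 1 is a front band, band $r$ is a back band, and both have depth 0.

**Step 1: The set $S$.** Let $A$ and $A'$ be the first and last back bands visited by $\sigma$. They may coincide. Each band receives an *opening marker* or a *closing marker*, according to its position in the visiting order:

| Position of the band | Marker |
|---|---|
| Before $A$ | closing |
| From $A$ up to, but excluding, band $r$ | opening |
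| Band $r$ | one opening and one closing |
| After band $r$, up to and including $A'$ | closing |
| After $A'$ | opening |

Whenever one band follows another, the earlier band has a closing marker or the later band has an opening marker.

A marker of band $i$ is a point of height $y_i$ if the band is a front band, and of height $z_i$ otherwise. Its distance from the nearer terminal is $\delta_i$, which we also call its depth. The depths of all markers sum to $\Delta$.

We single out two pairs, called *gates*.

- The first gate consists of the closing marker of the band just before $A$ and the opening marker of $A$.
- The second gate consists of the closing marker of $A'$ and the opening marker of the band just after $A'$.

If a neighboring band does not exist, the depot takes the place of its marker. In each gate, one member belongs to a back band. The other belongs to a front band or is the depot.

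Each gate marker of positive depth receives a *companion*. This is the point in the same aisle that is one unit closer to the nearer terminal. For a marker of band $i$, the companion has height $z_{i-1}$ if the band is a front band, and $y_{i+1}$ otherwise. In both cases it belongs to a band of strictly smaller depth.

It remains to choose the aisles of the markers. Number the $r+1$ markers $2,\dots,r+2$ in nonincreasing order of depth, and note that $r+2\le K+3$. Put marker number $j$ in aisle $j$ or $-j$. Choose the side on which its band starts if it is an opening marker, and the side on which its band ends if it is a closing marker.

Let $S$ consist of all pieces in aisles $-1$ and $1$, all markers, and all companions. Apart from its own markers, a band meets $S$ only in aisles $\pm1$ and in the aisles of deeper markers, which have smaller numbers. Hence an opening marker is the first point of $S$ in its band, and a closing marker is the last. In particular, the two members of each gate are consecutive on the tour that follows $\sigma$.

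A tour can go up aisle $-1$, come down aisle $1$, and reach each marker by a return trip from the nearer terminal. These trips also pass the companions. Therefore
$$c^*(S)\le V:=2K+2\Delta .$$

**Step 2: Splitting the tour.** A *stop* is a piece in aisle $\pm1$, a marker, or a companion. The route visits the stops one after another.

Consecutive stops lie in different aisles. This is clear within a band. At the boundary between two bands, one of the two stops is a marker. If that marker is not in a gate, it is the only point of $S$ in its aisle. If it is in a gate, the other stop is a marker in a different aisle.

Each leg between consecutive stops can therefore be taken through $F$ or $B$ without changing its length. Cut the tour at these terminals, except between the two members of a gate. This splits the tour into *segments*, each serving one gate or one other stop.

A segment has type $FF$, $FB$, $BF$ or $BB$, according to the terminals at which it starts and ends. Since the tour is closed, there are equally many segments of types $FB$ and $BF$.

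**Step 3: Adjusted lengths.** For $i<i'$, we have $e_i+e_{i'}\le2z_i+2(K-y_{i'})\le2K$. We also have $e_i+2\delta_i\le2K$, since $\ell_i+2\delta_i\le K$. Put
$$\lambda=\max\{0,\ \max_i e_i-K\}.$$
If $\lambda>0$, call the unique band with $e_i=K+\lambda$ *special*. The two inequalities above give
$$e_i\le K-\lambda\ \text{ for every nonspecial band},\qquad 2\delta_i\le K-\lambda\ \text{ for every band}. \tag{2}$$

If there is a special band, set $\pi=\lambda$ when its pieces are visited upwards and $\pi=-\lambda$ when they are visited downwards. Otherwise set $\pi=0$. Add $\pi$ to the length of every $FB$ segment, and subtract $\pi$ from the length of every $BF$ segment. These *adjusted lengths* still sum to $c_\sigma(S)$. We bound them in three cases.

*(i) A piece of band $i$ has adjusted length at least $e_i$.* Types $FF$ and $BB$ have lengths $2z_i$ and $2(K-y_i)$, both at least $e_i$. Types $FB$ and $BF$ have adjusted length at least $K-\lambda$, which suffices by (2) unless the band is special.

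For the special band, crossing in the direction in which the piece is visited has adjusted length $K+\lambda=e_i$. Crossing in the opposite direction has adjusted length $K+2\ell_i-\lambda$. This is at least $K+\lambda$, because $\lambda=2\ell_i+2\delta_i-K\le\ell_i$.

*(ii) A companion, or a marker outside the gates, at distance $d$ from the nearer terminal has adjusted length at least $2d$.* This is immediate for types $FF$ and $BB$. For the other two types, the adjusted length is at least $K-\lambda$, and $K-\lambda\ge2d$ by (2).

*(iii) The first gate has adjusted length at least $K+\pi$, and the second has adjusted length at least $K-\pi$.* The first gate visits a height $\delta$ and then a height $K-\delta'$, where $2\delta\le K-\lambda$ and $2\delta'\le K-\lambda$ by (2). For the depot we take $\delta=0$. Differences in height alone give the following bounds.

| Type | Length is at least | Adjusted length is at least |
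|---|---|---|
| $FB$ | $K$ | $K+\pi$ |
| $FF$ | $2(K-\delta')$ | $K+\lambda$ |
| $BB$ | $2(K-\delta)$ | $K+\lambda$ |
| $BF$ | $3K-2\delta-2\delta'$ | $K+2\lambda-\pi$ |

Each entry in the last column is at least $K+\pi$. The second gate visits its back member first. The same calculation applies to it, with $FB$ and $BF$ exchanged and $-\pi$ in place of $\pi$.

**Step 4: Summation.** By (iii), the gates contribute at least $2K$. By (i), the pieces contribute at least $2\sum_i e_i$. By (ii), a marker of depth $\delta$ outside the gates contributes at least $2\delta$. Each of the at most four gate markers contributes at least $2\delta-2$ through its companion; for $\delta=0$ this holds trivially. Using (1), we obtain
$$c_\sigma(S)\ge 2K+2\sum_i e_i+2\Delta-8=3V-4r-4 .$$

Front bands have distinct depths, and so do back bands. Each depth thus occurs at most twice, and
$$\Delta\ge\sum_{j=0}^{r-1}\lfloor j/2\rfloor\ge (r-2)^2/4 .$$
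It follows that $V\ge2K+(r-2)^2/2\ge2(r-2)\sqrt K$. Together with $V\ge2K$, this gives
$$4r+4=4(r-2)+12\le \frac{2V}{\sqrt K}+\frac{6V}{K}\le\frac{8V}{\sqrt K},$$
which completes the proof. □

We can now return to the real warehouse.

**Theorem 2.** *Fix $w>0$ and $\varepsilon>0$. For all sufficiently large $n$ and $m$, every route $\sigma$ of $W(n,m)$ has a nonempty set $S$ of slots with $c_\sigma(S)\ge(3-\varepsilon)\,c^*(S)$.*

*Proof.* Choose $K\ge9$ with $8/\sqrt K<\varepsilon$, and take $N$ from Lemma 3. Through Lemma 1, the route $\sigma$ induces a route of $I(N,K)$. We obtain a set $S$ outside aisle 1 and a number $V'=hV/K\ge2h$ such that, in $W(n,m)$,
$$c^*(S)\le V'+C,\qquad c_\sigma(S)\ge\bigl(3-8/\sqrt K\bigr)V'-C. \tag{3}$$
The constant $C$ does not depend on $n$, $m$ or $\sigma$. The claim follows for large $m$. □

### 5.3. The A Posteriori Step

Theorem 2 does not by itself limit $Z_\sigma^+$, since the a posteriori step would repair the bad tour. However, a route that overestimates the cost of a set can lead the heuristic to a different schedule, whose tours are expensive and cannot be improved. The next lemma shows that this can happen with any such set.

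**Lemma 4.** *Let $\sigma$ be a route, let $S$ be a nonempty set of slots, and let $o$ and $g$ be two distinct slots outside $S$. Put $\alpha=c^*(\{o\})$, $\beta=c^*(\{o,g\})$ and $\gamma=c_\sigma(S)$, and suppose that $\gamma>\alpha$. For every $\eta>0$ there is an SRRP instance in which every slot has positive demand, neither the time limit nor the reserve stock binds, and*
$$\frac{Z_\sigma^+}{Z^*}\ \ge\ \frac{\gamma-\alpha}{c^*(S)+\alpha+\alpha\gamma/\beta}-\eta .$$

*Proof.* The horizon consists of a first phase of $T_1$ cycles, a second phase of $T_2$ cycles, and a final cycle $T=T_1+T_2+1$. The positive integers $T_1$ and $T_2$ are chosen below. Put
$$s=|S|,\qquad p=T_2+1,\qquad Q=s(p+T_1),\qquad q=Q-T_2 .$$
The load capacity is $Q$, and $Q>2s$. The slots have the following data, with zero demand in all cycles not listed.

| Slot | Capacity | Initial stock | Demand |
|---|---|---|---|
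| $o$ | $Q$ | $s$ | $Q-s$ in cycles $1,\dots,T_1-1$; $Q-1$ in cycles $T_1,\dots,T-1$ |
| Each slot of $S$ | $2Q$ | $2Q-1$ | 1 in cycles $1,\dots,T_1-1$; $p$ in cycle $T_1$; $2Q-p$ in cycle $T$ |
| $g$ | $2Q$ | $2Q$ | 1 in cycles $T_1,\dots,T-2$; $q$ in cycle $T-1$; $2Q-q$ in cycle $T$ |
| Every other slot | 1 | 1 | 1 in cycle $T$ |

Slot $o$ must be topped off in every cycle before $T$. This leaves room for $s$ further units in each cycle of the first phase, and for one further unit in each cycle of the second phase.

A slot of $S$ that is topped off in cycle $T_1$ needs no later visit. Otherwise, it ends the first phase between $p+1$ and $p+T_1$ units below capacity. This amount does not fit into a cycle of the second phase, so the slot must be topped off in cycle $T$.

Similarly, $g$ is either topped off in cycle $T-1$, or requires a load between $q+1$ and $q+T_2$ in cycle $T$. Since $(p+1)+(q+1)>Q$, the final cycle cannot serve both $g$ and a slot of $S$ in this way. Every admissible schedule therefore falls into at least one of two cases.

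*Case A: All of $S$ is topped off in cycle $T_1$.* The first phase then delivers $sT_1$ units to $S$, so each of its cycles delivers exactly $s$ units. By induction on the cycle, every slot of $S$ is one unit below capacity at the start of each of these cycles and must be visited. The value of the schedule in the a priori model is at least $T_1\gamma$.

*Case B: Slot $g$ is topped off in cycle $T-1$.* Only one unit fits into each cycle of the second phase. Working backwards from $T-1$, we see that $g$ is topped off in all of these cycles. Even with optimal tours, the schedule costs at least $T_2\beta$.

Two particular schedules are admissible. The first visits $S\cup\{o\}$ throughout the first phase, $\{o\}$ throughout the second, and $\{g\}$ in cycle $T$. It shows that
$$Z^*\le T_1\bigl(c^*(S)+\alpha\bigr)+T_2\alpha+\beta .$$
The second visits $\{o\}$ throughout the first phase, $\{o,g\}$ throughout the second, and $S$ in cycle $T$. A tour through two slots has the same length in either order, so
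$$Z_\sigma\le T_1\alpha+T_2\beta+\gamma .$$

For large $T_1$, let $T_2$ be the largest integer with $T_1\alpha+T_2\beta+\gamma<T_1\gamma$. No optimal schedule of the a priori model then falls into Case A. Hence $Z_\sigma^+\ge T_2\beta$. As $T_1\to\infty$, we have $T_2/T_1\to(\gamma-\alpha)/\beta$, and the stated bound follows. □

**Theorem 3.** *Fix $w>0$ and $\varepsilon>0$. For all sufficiently large $n$ and $m$, and every route $\sigma$ of $W(n,m)$, there is an SRRP instance with a load capacity, with positive demand at every slot, and without a binding time limit, such that*
$$Z_\sigma\ge Z_\sigma^+\ge(3-\varepsilon)Z^* .$$

*Proof.* Take $K$, $N$ and $S$ as in the proof of Theorem 2. Let $o$ and $g$ be the slots of heights 1 and $m$ in aisle 1, so that $\alpha=2$ and $\beta=2m$.

The set $S$ has at most $N(K+1)$ slots and lies in the first $N+1$ aisles. Hence $\gamma=O(m)$, uniformly in $n$ and $\sigma$, and the term $\alpha+\alpha\gamma/\beta$ in Lemma 4 is bounded. Combining that lemma with (3) proves the claim for large $m$. □

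In these instances every slot is demanded, so a demand-oblivious rule chooses the same route for all of them. Moreover, adding blocks behind the first one changes no distance among its slots and the depot. Together with Theorem 1 and Corollary 1, this gives our main result.

**Corollary 2.** *Fix $b\in\{1,\dots,5\}$. The smallest $\rho$ such that every warehouse with $b$ blocks has a route satisfying $c_\sigma(S)\le\rho\,c^*(S)$ for all $S$ is $\rho=3$. On SRRP instances with $b$ blocks and no binding time limit, the best worst-case ratio of the heuristic with a demand-oblivious route is also 3, with or without the a posteriori step. The midpoint route attains all of these bounds.*

### 5.4. The Time Limit

We next show that the factor 2 in Corollary 1(b) is necessary. This holds even if the planner knows the whole instance and may keep any fixed number of routes, choosing among them in each cycle.

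**Theorem 4.** *Fix $w>0$, $\varepsilon>0$ and an integer $\nu\ge1$. For all sufficiently large $n$ and $m$, there is an SRRP instance on $W(n,m)$ that is feasible with a time limit $L\ge h/\varepsilon$ and has the following property. For any routes $\sigma_1,\dots,\sigma_\nu$ and any admissible schedule, some cycle $t$ satisfies*
$$\min_{1\le j\le\nu}c_{\sigma_j}(S_t)>(2-\varepsilon)L .$$

*Proof.* Choose an even $k\ge1/\varepsilon$ and an integer $K$ such that $2(k-1)(K-1)/(kK)>2-\varepsilon$. Take $N$ from Lemma 2, and use the identification of Lemma 1.

Create one cycle for each set $J$ of $k$ aisles of $I(N,K)$, and let $S_J$ be the set of all points in these aisles. Every slot has unit capacity and starts empty, as does the reserve. In the cycle of $J$, each slot of $S_J$ has one unit of demand and one unit arriving in reserve. There is no other demand or supply, and the load capacity does not bind. The only admissible schedule visits $S_J$ in that cycle.

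Since $k$ is even, traversing each aisle once gives $c^*(S_J)\le kK$ in the idealized warehouse. The instance is thus feasible with $L=kh+C$.

Given the routes, choose $J$ on which all of them are banded. Fix one route $\sigma$, and consider its tour through the union of its bands, which is a subset of $S_J$. Within band $i$, moving from the first point of one piece to the first point of the next costs
$$\ell_i+\min\{y_i+z_i,\ 2K-y_i-z_i\}=e_i .$$
All bands other than bands 1 and $r$ have positive depth, so $\Delta\ge r-2$. By (1), $\sum_i e_i\ge2(K-1)$. Hence, in $W(n,m)$,
$$c_\sigma(S_J)\ge 2(k-1)(K-1)\,h/K-C ,$$
which exceeds $(2-\varepsilon)L$ for large $m$. □

Since $L/h$ can be arbitrarily large, no additive multiple of $h$ compensates for a factor below 2.

### 5.5. The Optimal, S-shape and Largest Gap Routes

Finally, we consider the three routes of Çelik et al. (2022), each computed for the set of all demanded slots. The S-shape tour traverses the aisles from left to right in alternating directions. The largest gap tour traverses the two outermost aisles. It serves every other aisle by return trips from both ends, leaving the largest gap of that aisle untraveled.

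**Theorem 5.** *Fix $w>0$, $\varepsilon>0$ and an even $n\ge2$. For all sufficiently large $m$, and for each of the optimal, S-shape and largest gap rules, there is an SRRP instance on $W(n,m)$ with a load capacity and without a binding time limit such that the route $\sigma$ chosen by the rule satisfies*
$$Z_\sigma\ge Z_\sigma^+\ge(n/2-\varepsilon)Z^* .$$

*Proof.* Let $m\ge5$, and let the demanded slots be all slots except those of height $m-1$. Let $S$ consist of the slots of heights 1 and $m-2$ in all aisles. We claim that each of the three routes visits the two slots of $S$ in any one aisle consecutively among the slots of $S$.

This is clear for the S-shape route. For the largest gap route, the unique largest gap of each aisle lies between heights $m-2$ and $m$. Both slots are therefore served in the same trip.

For the optimal route, note that any tour through the demanded slots has horizontal length at least $2(n-1)w$. In each aisle, it either makes a traversal, of length $h$, or makes return trips of total length at least $2(h-2)>h$. Since $n$ is even, the S-shape tour has length $nh+2(n-1)w$. Every optimal tour must therefore enter each aisle only for a single traversal. This proves the claim.

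It follows that $c_\sigma(S)\ge n(m-3)$. On the other hand, a tour can follow the perimeter of the warehouse and make short return trips, so
$$c^*(S)\le2h+2(n-1)w+8n .$$

Apply Lemma 4 to the set of demanded slots, with $o$ and $g$ at heights 2 and $m$ of aisle 1. Then $\alpha=4$, $\beta=2m$ and $\gamma=O(m)$. Letting $m\to\infty$ gives the result. □

The weakness of these routes is already visible on a single tour in a warehouse of ordinary size. Take $n=m=30$ and $w=2.5$, as in the smaller test instances of Çelik et al. (2022), with all slots demanded. The S-shape route is then an optimal tour through all slots. On the set consisting of the first and last slot of each aisle, it has length 1075. The midpoint route has length 321 on the same set.

## 6. Conclusions and Further Research Directions

We have determined the worst-case cost of fixing the visiting sequence in parallel-aisle warehouses with up to five blocks. The best ratio is 3, and a route computed from the layout alone attains it. Neither a more elaborate demand-oblivious route nor the a posteriori step improves this guarantee. The three routes used so far for the SRRP have no constant guarantee, despite their good results on random instances. Adding the midpoint route to them, and keeping the best solution, secures the guarantee at the cost of one more run of the heuristic.

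Our results concern the worst case, and we make no claim about average performance. The numbers of aisles in Theorems 2 to 4 come from Ramsey's theorem and far exceed those of real warehouses. Finding the best ratio for a given small number of aisles is a natural next step.

Two further questions remain open. The first is the best ratio for six or more blocks, which our results place between 3 and $\lceil(b+1)/2\rceil$. The second concerns routes chosen with full knowledge of demand. Theorem 4 shows that such knowledge does not reduce the factor by which the time limit must be raised. We do not know how far it reduces the factor 3 for total travel time.
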